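# Reinforcement Learning with Delayed and Fully Anonymous Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuing task, the reward of an action may arrive late, in pieces, and mixed with the rewards of other actions. In stochastic bandits, such anonymous feedback costs only an additive term in the regret. In Markov decision processes (MDPs), the existing guarantee requires each piece to be labeled with the state that produced it. We remove the labels and determine the minimax regret. With $S$ states, $A$ actions, diameter $D$ and delays of at most $\ell$ steps, it is $\tilde\Theta\big(\sqrt{(D+\min\{\ell,S\})SAT}\big)$ once the horizon $T$ exceeds a polynomial threshold. Unbounded delays with finite mean correspond to $\ell=\infty$. Our algorithm cuts its single trajectory into pieces and treats each piece as an instance of trajectory feedback. For $\ell\ge S$, we attain the optimal rate in polynomial time by sampling deterministic policies from a determinantal distribution.

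## 1 Introduction

Regret analyses in reinforcement learning (RL) usually assume that each reward can be matched to the decision that earned it. When decisions have lasting effects and the system is never reset, this matching is often unavailable. Two examples illustrate the difficulty.

*(i) A retailer chooses a promotion every day, based on its stock. Each promotion raises sales for several weeks, but the accounts show only the total daily revenue.*

*(ii) A clinician adjusts a treatment according to a patient's condition. The benefit measured today combines the effects of many earlier doses, given in different conditions.*

Pike-Burke et al. (2018) studied such feedback in stochastic bandits and showed that it adds only a lower-order term to the regret. Mondal and Aggarwal (2023) extended the study to average-reward MDPs under *partial* anonymity, where the agent sees a separate reward total for each state of origin. The fully anonymous case, where it sees one number per step, has to our knowledge remained open.

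We settle this case using an idea of Efroni, Merlis and Mannor (2021). In episodic RL where only the return is revealed, they regress the return on the *realized* visit counts. The total observed over a long stretch of a continuing task is such a return, up to the reward that crosses the two ends of the stretch. Because the counts are observed, the regression needs neither the transition model nor a mixing assumption.

Section 2 defines the model, and Section 3 builds two least-squares estimators. Section 4 combines them with an exploration scheme that learns the transitions at the optimal rate. Section 5 gives a polynomial-time version. Section 6 proves a matching lower bound, which shows that anonymous delay changes the *leading* term of the regret in MDPs. Table 1 lists the guarantees.

| Result | Reward labels | Time | Leading term | Additive term |
|---|---|---|---|---|
| Mondal and Aggarwal (2023) | State of origin | Polynomial | $DS\sqrt{AT}$ | $d(SA)^3$ |
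| Theorem 5 | None | Exponential | $\sqrt{(D+\min\{\ell,S\})SAT}$ | $(D^2+S+d\sqrt{SA})S^2A$ |
| Theorem 7 | None | Polynomial | $\sqrt{(D+S)SAT}$ | $(D^2+dS\sqrt A)S^4A^3$ |
| Theorem 8 (lower bound) | None | Any | $\sqrt{(D+\min\{\ell,S\})SAT}$ | |

*Table 1: Regret up to logarithmic factors. Here $\ell$ bounds the largest delay and $d$ bounds the mean delay. In the first row, $d$ is the analogous parameter of that paper.*

## 2 Notations and Definitions

Let $\mathcal Z$ be the set of the $m=SA$ state-action pairs $z=(s,a)$. The unknown transition kernel is $P$. Its *diameter* is the maximum, over pairs of states, of the smallest expected travel time from the first to the second. We assume it is at most an integer $D\ge1$.

For a kernel $Q$ and a function $v$ of the state, write $(Qv)(z)=\sum_{s'}Q(s'|z)v(s')$ and $v(s,a)=v(s)$. The set of *stationary occupancy measures* is
$$\mathcal K(Q)=\{\text{distributions }\nu\text{ on }\mathcal Z:\ \langle\nu,Qv-v\rangle=0\text{ for all }v\}.$$
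We write $f\le_Qf'$ if $\langle\nu,f\rangle\le\langle\nu,f'\rangle$ for all $\nu\in\mathcal K(Q)$. We use three standard facts (Puterman 1994; Jaksch et al. 2010).

- **(F1)** Each vertex of $\mathcal K(Q)$ is the stationary law of a recurrent class of a deterministic stationary policy. Hence there are at most $SA^S$ vertices.
- **(F2)** For a constant $g$, we have $f\le_Qg$ if and only if $f+Qv-v\le g$ pointwise for some $v$.
- **(F3)** If $Qv-v\le c$ pointwise, then $\max v-\min v\le c\cdot\operatorname{diam}(Q)$.

**Interaction model.** Playing $z_t=(s_t,a_t)$ generates a nonnegative sequence $(R_{t,j})_{j\ge0}$ whose sum is at most $1$. Its unknown law depends only on $z_t$. Given $z_t$, it is independent of the past and of $s_{t+1}$. Its expected sum is $r(z_t)$. The agent observes only the next state and
$$X_t=\sum_{u\le t}R_{u,t-u}.$$
We assume that $R_{t,j}=0$ for $j>\ell$, where $1\le\ell\le\infty$, and that for some $d\ge1$,
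$$\sum_{j\ge1}\max_z\ \mathbb E\Big[\sum_{i\ge j}R_{t,i}\,\Big|\,z_t=z\Big]\le d. \tag{1}$$
For finite $\ell$, one may take $d=\ell$. The agent knows $T,D,d$ and $\ell$.

The optimal gain is $g^*=\max_{\nu\in\mathcal K(P)}\langle\nu,r\rangle$, and the regret is $\mathrm{Reg}(T)=\sum_{t\le T}(g^*-r(z_t))$. By (F2) and (F3), there is a function $h^*$ with values in $[0,D]$ whose *gaps*
$$\Delta=g^*-r+h^*-Ph^*$$
lie in $[0,D+1]$. On $\mathcal K(P)$ we have $\langle\nu,\Delta\rangle=g^*-\langle\nu,r\rangle$.

**Notations.** Set $\iota=30\log(2mT)$ and $\bar d=2d+\iota$. The notation $\tilde{\mathcal O}$ hides powers of $\iota$, and $\|x\|_G^2=x^\top Gx$. The *backlog* at time $t$ is the reward generated by then but not yet observed.

## 3 From Anonymous Rewards to Least-Squares Estimation

Our algorithms work in phases, and their actions within a phase ignore the observations $X_t$ of that phase. Throughout this section, we condition on the history before a phase, on its state-action path, and on the agent's coins. The reward sequences generated during the phase are then independent. All time intervals and test vectors below are fixed under this conditioning. Proofs are in Appendix B.

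**Long blocks.** Take $J$ disjoint time intervals within a phase, called *blocks*. Let $n_j\in\mathbb R^{\mathcal Z}$ be the visit counts of block $j$, and let $Y_j$ be the sum of its observations. Define
$$G=\tfrac1mI+\sum_jn_jn_j^\top,\qquad\hat r=G^{-1}\sum_jn_jY_j. \tag{2}$$

**Proposition 1 (Block Estimator).** *Suppose each block has length at most $L'$, and let $\mathcal X$ be a finite set of vectors. With probability at least $1-2e^{-\iota}$, if the backlog never exceeds $\bar d$, then every $x\in\mathcal X$ satisfies*
$$|\langle x,\hat r-r\rangle|\le\|x\|_{G^{-1}}\Big(\sqrt{L'(\iota+\log|\mathcal X|)}+\bar d\sqrt J+1\Big).$$

**Short windows.** For $\ell<S$ we want intervals of length about $\ell$. The reward crossing their ends is then significant, and fitting a parameter for every delay would multiply the dimension by $\ell$. We avoid both problems by tapering the intervals.

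Set $K=8\ell$, $p=\lceil\log_2(2ST)\rceil$ and $\omega(i)=\sin^{2p}(\pi i/K)$. The binomial theorem gives $\omega(i)=\sum_{k=0}^pc_k\cos(2\pi ki/K)$ with $\sum_k|c_k|=1$. The cosine addition formula therefore gives unit vectors $\psi(u),\psi'(j)\in\mathbb R^{2p+2}$ such that
$$\omega(u+j)=\langle\psi(u),\psi'(j)\rangle.$$

A *window* consists of $K$ consecutive steps $\mathbf z=(z_{t+1},\dots,z_{t+K})$. Its feature and response are
$$\phi(\mathbf z)=\sum_{u=1}^Ke_{z_{t+u}}\otimes\psi(u),\qquad Y=\sum_{u=1}^K\omega(u)X_{t+u}.$$
Given distinct, possibly overlapping windows, define $G$ and $\hat\theta$ as in (2), with features in place of counts.

A *profile* is an array $\rho(z,j)\ge0$, $0\le j\le\ell$, with $\sum_j\rho(z,j)\le1$ for all $z$. Put $\theta_\rho=\sum_{z,j}\rho(z,j)\,e_z\otimes\psi'(j)$. We choose a profile $\tilde\rho$ such that
$$|\langle\phi(\mathbf z),\theta_{\tilde\rho}-\hat\theta\rangle|\le3K^{3/2}\sqrt\iota\,\|\phi(\mathbf z)\|_{G^{-1}}\quad\text{for all }\mathbf z\in\mathcal Z^K, \tag{3}$$
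and set $\tilde r(z)=\sum_j\tilde\rho(z,j)$.

**Proposition 2 (Window Estimator).** *With probability at least $1-2e^{-\iota}$, the constraints (3) are feasible, and every path $z_1,\dots,z_n$ satisfies*
$$\Big|\sum_{t=1}^n(\tilde r-r)(z_t)\Big|\le2K+54\iota\sqrt{Kn\sum\nolimits_{\mathbf z}\|\phi(\mathbf z)\|^2_{G^{-1}}},$$
*where $\mathbf z$ ranges over the windows of the path.*

We will apply the first estimator to the roughly $A^S$ vertices in (F1). The second involves $m^{8\ell}$ possible windows. The logarithms of these two numbers give the factor $\min\{\ell,S\}$.

## 4 Priced Exploration for RL with Anonymous Rewards

The agent cannot see the regret of an individual step, so it maintains a computable upper estimate, which we call a *price*. Let $W=60D$. A price $w:\mathcal Z\to[\epsilon,W]$ is *valid at accuracy $\epsilon$* if
$$\Delta\le_Pw\le_P10(\Delta+\epsilon). \tag{4}$$
The price $w\equiv1$ is valid at accuracy $1$. Each phase pays for enough data to halve $\epsilon$.

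**Episodes and alarms.** An *alarm* is a condition on finite state-action paths. An *episode* starts at the current state. It ends after the first step at which its path meets the condition (the alarm *rings*) or its total price reaches a budget $B$. Its length is at most $L=B/\epsilon$.

Let $N$ and $\hat P$ be the visit counts and the empirical kernel of the completed episodes of the current phase. On unvisited pairs, $\hat P$ is arbitrary and $1/N=\infty$. For a threshold $\kappa$, we use two tests.

- The *count test* fires when $\sum_t1/N(z_t)>\kappa$.
- For $\ell\ge S$, the *reward test* fires when the visit counts $n$ of the path satisfy $\|n\|^2_{G^{-1}}>\kappa$. For $\ell<S$, it fires when the windows of the path satisfy $\sum_{\mathbf z}\|\phi(\mathbf z)\|^2_{G^{-1}}>\kappa$.

To *explore* with a list of alarms, we repeat the following steps.

1. Look for an alarm and a policy, possibly history dependent, such that under $\hat P$ the alarm rings in the next episode with probability above $1/16$. If none exists, stop.
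2. Run that episode and update $N$ and $\hat P$.
3. If the reward test fired, add the episode to the regression, either as one block or as the collection of all its windows.

Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Priced Exploration**
>
> **Require:** $\sigma=D+\min\{\ell,S\}$ and $B=\lceil C_0(D^2+S+\bar d\sqrt{m\iota})\rceil$.
>
> **Initialize:** $\epsilon=1$ and $w\equiv1$.
>
> Every phase starts with no data and uses $\kappa=\frac1{C_0}\min\big\{\frac1{S\iota},\frac{B\epsilon}{\sigma\iota^2}\big\}$.
>
> **While** $\epsilon>\sqrt{\sigma m/T}$, run one phase:
> 1. Explore with the alarm "the count test or the reward test fires".
> 2. If $\ell<S$, obtain $\tilde r$ from (3). Otherwise choose $\tilde r\in[0,1]^{\mathcal Z}$ with $\pm(\tilde r-\hat r)\le_{\hat P}w/4000$.
> 3. Compute $\hat g=\max_{\mu\in\mathcal K(\hat P)}\langle\mu,\tilde r\rangle$, and $\hat h$ such that $\hat\Delta=\hat g-\tilde r+\hat h-\hat P\hat h\ge0$.
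> 4. Halve $\epsilon$. Then set $w$ to $3\hat\Delta+\epsilon$, rounded up to a multiple of $\epsilon$.
>
> **Last phase:** Explore with the alarm "the count test fires or the length is at least $L/50$".

If a computation is infeasible, or the last exploration stops, the agent acts arbitrarily until time $T$.

The main lemma turns the end of exploration into a statement about all stationary behaviors, however slowly they mix. We say that an alarm *watches $f$ at level $\lambda\ge0$* if the following holds: whenever a path of length at most $L$ contains consecutive steps over which $f$ sums to more than $\lambda$, the alarm rings on some prefix of that path.

**Lemma 3 (Coverage).** *Let $\operatorname{diam}(Q)\le16D$ and $\epsilon\le w\le W$. Suppose that, from some state, no policy rings a given alarm within an episode with $Q$-probability above $1/8$. If the alarm watches $f$ at level $\lambda$, then $f\le_Q(6\lambda/B)\,w$.*

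**Lemma 4 (Prices Remain Valid).** *On the good event of Appendix C.1, the price of every phase is valid at that phase's accuracy.*

**Theorem 5 (Regret of Priced Exploration).** *Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\tilde{\mathcal O}\Big(\sqrt{(D+\min\{\ell,S\})SAT}+(D^2+S+d\sqrt{SA})S^2A\Big).$$

*Proof sketch.* A potential argument limits each phase before the last to $\tilde{\mathcal O}(m/\kappa)$ rings. Every episode rings with constant probability and costs at most $2B$. The phase therefore costs $\tilde{\mathcal O}(\sigma m/\epsilon+BSm)$, and validity converts this price into regret. The last phase costs an additional $\mathcal O(\epsilon T)$. Summing over $\epsilon$ gives the claim. Appendix C contains the full proof. ∎

## 5 Attaining the Optimal Rate in Polynomial Time

Triggering the reward test amounts to maximizing a norm over occupancy measures. This is the computational obstacle that Efroni et al. (2021) meet in their optimistic algorithm. Testing one coordinate at a time, as in Dani et al. (2008), is tractable but loses a factor $\sqrt m$. We recover this factor with a random policy that probes an action in every state at once.

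For a kernel $Q$ of finite diameter and a price $w>0$, let
$$\mathcal C=\{\nu/\langle\nu,w\rangle:\nu\in\mathcal K(Q)\}.$$
For each deterministic stationary policy $\pi$, fix an element $x^\pi\in\mathcal C$ supported on the pairs $(s,\pi(s))$.

**Lemma 6 (Determinantal Design).** *One can sample, in polynomial time, a deterministic stationary policy $\pi$ with the following property. Let $\Sigma=\mathbb E[x^\pi(x^\pi)^\top]$. There are vectors $y_0,\dots,y_m$ with $y_iy_i^\top\preceq\Sigma$ such that every $x\in\mathcal C$ equals $\sum_i\alpha_iy_i$ for some $\alpha$ with $\|\alpha\|_1\le11S\sqrt A$.*

Polynomial time means polynomially many real arithmetic operations and linear programs of polynomial size. Below, $C_1$ is an absolute constant fixed in Appendix D, before $C_0$ is chosen.

> **Algorithm 2: Priced Exploration with a Determinantal Design**
>
> Run Algorithm 1 with the block estimator and the parameters
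> $$\sigma=D+S,\qquad B=\lceil C_0(D^2+\bar dS\sqrt{A\iota})\rceil,\qquad\kappa=\tfrac1{C_0}\min\big\{\tfrac1{Sm^2\iota^4},\tfrac{B\epsilon}{\sigma\iota^2}\big\}.$$
> In every count test, round $1/N$ up to a multiple of $\kappa/(2L)$. Replace step 1 by two steps.
>
> **1a.** Maintain a factorization $G^{-1}=\sum_{i=1}^mf_if_i^\top$. Let $\bar f_i$ be $f_i$ rounded entrywise to multiples of $\sqrt\kappa/(2L)$. Explore with $m$ alarms. Alarm $i$ rings when the count test fires or the reward test $|\langle\bar f_i,n\rangle|>\sqrt\kappa$ fires.
>
> **1b.** Freeze $N$, $\hat P$ and $G_0=G$. Repeat the following *run* $J=\lceil m/\kappa\rceil$ times.
> - Draw $\pi$ by Lemma 6 with $Q=\hat P$. Draw a state from $\sum_zx^\pi_zw(z)\hat P(\cdot|z)$, and travel there by a shortest-path policy of $\hat P$.
> - Follow $\pi$, stopping after each step $z$ with probability $w(z)/B$. Add this stretch, with counts $n$, to the regression as a block.
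> - Abort and discard the run as soon as its price exceeds $C_1B\iota$, its sum of $1/N$ exceeds $C_1\kappa\iota$, or $\|n\|^2_{G_0^{-1}}$ exceeds $C_1m\kappa\iota^2$.

**Theorem 7 (Polynomial-Time Guarantee).** *If $B\le T$, Algorithm 2 runs in time polynomial in $S,A,T$ and satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\tilde{\mathcal O}\Big(\sqrt{(D+S)SAT}+(D^2+dS\sqrt A)S^4A^3\Big).$$

If $B>T$, every algorithm satisfies this bound. The proofs are in Appendix D.

## 6 A Matching Lower Bound

**Theorem 8 (Lower Bound).** *Let $S,A\ge10$ and $D\ge20(1+\log_AS)$. Put $k=\min\{\ell,S\}$, and let $T\ge\max\{D,k^3\}SA$. For every algorithm, there is an instance with diameter at most $D$, delays at most $\ell$ and $d=1$ on which*
$$\mathbb E[\mathrm{Reg}(T)]\ge c\sqrt{(D+k)SAT},$$
*where $c>0$ is an absolute constant.*

*Proof sketch.* States arrive uniformly at random, and some have an action with extra reward $\epsilon$. This reward is spread over $k$ steps. Since $k\le S$, a state rarely recurs within those steps, so the signals of repeated trials seldom overlap. Each trial then provides information of order $k(\epsilon/k)^2=\epsilon^2/k$ instead of $\epsilon^2$. See Appendix E. ∎

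## 7 Discussion and Conclusions

Theorems 5 and 8 show that anonymous delay acts as additional diameter, up to a ceiling of $S$. For $S=1$ the ceiling is constant, which agrees with the additive bandit bounds of Pike-Burke et al. (2018). In an MDP, the regret can be polynomially larger in $S$ than without delay, even when the mean delay is at most one. Multiplicative effects of composite delay were known for *adversarial* bandits (Cesa-Bianchi et al. 2018). Both of our leading terms improve on the $DS\sqrt{AT}$ of Mondal and Aggarwal (2023), although we use weaker feedback.

Without delay, the $\sqrt{DSAT}$ lower bound of Jaksch et al. (2010) was attained by Zhang and Ji (2019), and tractably by Boone and Zhang (2024). Like Azar et al. (2017), we apply a sharp concentration bound to one fixed value function and cruder bounds to the remaining terms. Freezing a gap estimate for a whole phase is reminiscent of Simchi-Levi and Xu (2022). Keeping the design independent of the reward noise goes back to Auer (2002). Our treatment of the backlog resembles that of misspecification in Lattimore et al. (2020).

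The regression on realized counts, and the Jensen step that links them to occupancy measures, come from Efroni et al. (2021). Taking a union bound over short paths is an idea of Zhang et al. (2025) for episodic trajectory feedback. Lancewicki and Mansour (2025) also recover information about individual decisions from an episode's total, as identity (9) does for stationary policies. The proof of Lemma 6 draws on the Markov chain tree theorem and on classical determinant maximization for experimental design. Sine-power tapers are standard in signal processing.

Several questions remain. We do not know how to attain the factor $\ell$ in polynomial time when $D\ll\ell\ll S$. Our algorithms use known bounds on the diameter and the delays, and we do not claim that the additive terms are optimal.

## A Useful Results

**(U1)** (Cover and Thomas 2006, Theorem 11.2.1.) The empirical law $\hat q$ of $n$ independent draws from a law $q$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat q\|q)>x)\le(n+1)^Se^{-nx}$.

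**(U2)** (Audibert et al. 2009, Theorem 1.) Take $n$ i.i.d. variables in $[0,b]$ with empirical variance $\hat V$. With probability at least $1-3e^{-x}$, their average is within $\sqrt{2\hat Vx/n}+3bx/n$ of their mean.

**(U3)** (Tropp 2011, adapted matrix Chernoff bound.) Let $Z_j$ be adapted positive semidefinite $m\times m$ matrices with $\|Z_j\|\le b$ and $\sum_j\mathbb E[Z_j\mid\text{past}]\succeq I$. Then $\sum_jZ_j\succeq I/2$ with probability at least $1-me^{-1/(8b)}$.

**(U4)** (Jaksch et al. 2010, Theorem 5.) Let $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. Every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some undelayed MDP with diameter at most $D$.

## B Concentration of the Least-Squares Estimators

**Proof of Proposition 1.** We have $Y_j=\langle n_j,r\rangle+\xi_j+b_j$. Here $\xi_j$ is the centered total reward generated during block $j$. The term $b_j$ is a difference of two backlogs, so $|b_j|\le\bar d$.

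Put $\alpha_j=x^\top G^{-1}n_j$. Then $\|\alpha\|_2\le\|x\|_{G^{-1}}$, and
$$\langle x,\hat r-r\rangle=\sum_j\alpha_j\xi_j+\sum_j\alpha_jb_j-\tfrac1mx^\top G^{-1}r.$$
Hoeffding's inequality and a union bound control the first term by $\|\alpha\|_2\sqrt{L'(\iota+\log|\mathcal X|)}$. The second is at most $\bar d\sqrt J\|\alpha\|_2$ in absolute value. The third is at most $\|x\|_{G^{-1}}$ in absolute value, because $\|r\|_{G^{-1}}\le\sqrt m\|r\|_2\le m$. ∎

**Proof of Proposition 2.** Let $\rho(z,j)=\mathbb E[R_{t,j}\mid z_t=z]$ be the true profile. We compare the response of a window with
$$Y'=\sum_{u=1}^K\sum_{j=0}^{\ell}\omega(u+j)R_{t+u,j},\qquad\mathbb EY'=\langle\phi(\mathbf z),\theta_\rho\rangle.$$
The two differ by rewards that enter or leave the window. These have weights $\omega(i)$ with $1\le i\le\ell$ or $K<i\le K+\ell$, all at most $(\pi/8)^{2p}\le4^{-p}$. Hence $|Y-Y'|\le\ell4^{-p}\le T^{-1/2}$.

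Decompose $\langle x,\hat\theta-\theta_\rho\rangle$ as in the previous proof. There are at most $T$ windows and $\|\theta_\rho\|_2\le\sqrt m$, so each of the last two terms is at most $\|x\|_{G^{-1}}$.

For the noise term, let $a_v$ be the sum of $|\alpha_j|$ over the windows that contain time $v$. Before centering, the sequence generated at time $v$ contributes an amount in $[-a_v,a_v]$. Cauchy–Schwarz gives $\sum_va_v^2\le K^2\|\alpha\|_2^2$. Apply Hoeffding's inequality with a union bound over the $m^K$ features $x=\phi(\mathbf z)$. With probability at least $1-2e^{-\iota}$, the noise is at most $2K\sqrt{K\iota}\,\|x\|_{G^{-1}}$ for all of them. In that case $\rho$ satisfies (3), so
$$|\langle\phi(\mathbf z),\theta_{\tilde\rho}-\theta_\rho\rangle|\le6K^{3/2}\sqrt\iota\,\|\phi(\mathbf z)\|_{G^{-1}}. \tag{5}$$

Let $\Omega=\sum_{u=1}^K\omega(u)$. Since $\cos^{2p}y\ge1-py^2$, we have $\omega(u)\ge1/2$ whenever $|u-K/2|\le K/(\pi\sqrt{2p})$. Thus $\Omega\ge K/(9\sqrt p)$.

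Now sum $\langle\phi(\mathbf z),\theta_{\tilde\rho}-\theta_\rho\rangle$ over the windows of a path. All but at most $2K$ steps belong to $K$ windows. By periodicity of $\omega$, each such step contributes exactly $\Omega(\tilde r-r)(z_t)$. The contribution of any other step is within $\Omega$ of this value. Divide by $\Omega$, then apply (5), Cauchy–Schwarz and $p\le\iota$. ∎

## C Analysis of Priced Exploration

### C.1 The Good Event

The good event $\mathcal E$ consists of the following statements.

1. The backlog never exceeds $\bar d$.
2. In every phase, whenever $N(z)\ge1$,
$$\mathrm{KL}\big(\hat P(\cdot|z)\,\|\,P(\cdot|z)\big)\le\frac{S\iota}{N(z)},\qquad|(\hat P-P)h^*|(z)\le\sqrt{\frac{\iota\operatorname{Var}_{\hat P(\cdot|z)}h^*}{N(z)}}+\frac{D\iota}{N(z)}. \tag{6}$$
3. At every use of step 2, the conclusion of the relevant proposition in Section 3 holds. In Proposition 1, $\mathcal X$ is the set of vertices of $\mathcal K(\hat P)$.

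The backlog at a fixed time is a sum of adapted $[0,1]$ variables. By (1), their conditional means total at most $d$. Its exponential moment is therefore at most $e^{2d}$, so it exceeds $\bar d$ with probability at most $e^{-\iota}$. For (6), apply (U1), and (U2) with $x=\iota/3$, to every phase, pair and sample size. A union bound gives $\Pr(\mathcal E^c)\le1/(2T)$.

We record one consequence of (6). Run any policy for a bounded time, and cut its path at the first pair where $\sum_t1/N(z_t)$ exceeds $\lambda$. Keep that pair but not its successor state. By the chain rule, the laws of the cut path under $\hat P$ and $P$ satisfy
$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)\le S\iota\lambda. \tag{7}$$
For $\lambda=\kappa$, Pinsker's inequality bounds their total variation distance by $1/32$. Every alarm includes the count test, so its ringing probabilities under $P$ and $\hat P$ differ by at most $1/32$.

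### C.2 Coverage

**Proof of Lemma 3.** We may assume $B\ge64DW$. We first prove the following claim.

$(*)$ *From any state $s$ and under any policy, with probability at least $3/4$, all partial sums of $f$ are at most $\lambda$ up to and including the step at which the price reaches $B/2$.*

Start from the state in the hypothesis, travel to $s$ by a shortest-path policy, and then follow the given policy. The travel has expected price at most $16DW\le B/4$. Hence its price is at most $B/2$ with probability at least $1/2$. If the event in $(*)$ then fails, it fails at a step before which the total price is below $B$, so the alarm rings within the episode. The failure probability $q$ thus satisfies $q/2\le1/8$, which proves $(*)$. Applied to the first step, $(*)$ also gives $f\le\lambda$ pointwise.

Now cut any trajectory into *segments*. A segment ends when its sum of $f$ exceeds $\lambda$ or its price reaches $B/2$. Each segment has $f$-sum at most $2\lambda$. Conditionally on the past, its price is at least $B/2$ with probability at least $3/4$.

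By (F1), a vertex $\nu$ is the stationary law of a recurrent class. Run the corresponding policy within this class. The ergodic theorem and the martingale strong law give
$$\frac{\langle\nu,f\rangle}{\langle\nu,w\rangle}\le\frac{2\lambda}{3B/8}\le\frac{6\lambda}B.$$
Linearity extends the bound to all of $\mathcal K(Q)$. ∎

**Lemma 9 (End of Exploration).** *Suppose that $\epsilon\le w\le W$, that (6) holds, and that exploration has stopped. Then $\operatorname{diam}(\hat P)\le16D$, and Lemma 3 applies to every alarm in the list under both $P$ and $\hat P$. In particular,*
$$1/N\le_Q(6\kappa/B)\,w\qquad\text{for }Q\in\{P,\hat P\}. \tag{8}$$

*Proof.* Under both kernels, all ringing probabilities are at most $1/16+1/32<1/8$. Each alarm watches $1/N$ at level $\kappa$. It remains to bound the diameter.

Under $P$, a shortest-path policy from $s$ reaches $s'$ within $4D$ steps with probability at least $3/4$. These steps cost at most $4DW<B/2$. By $(*)$, with probability at least $1/2$ the policy arrives in time and also keeps $\sum_t1/N(z_t)\le\kappa$. By (7), this event has probability at least $1/4$ under $\hat P$. Repeated attempts give an expected travel time of at most $16D$. ∎

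### C.3 Comparing the Two Kernels

**Lemma 10 (Variance Bound).** *Let $0\le v\le V$, and let $f,\eta\ge0$ be functions on $\mathcal Z$. Suppose that, pointwise,*
$$Q'v-v\le f,\qquad|(Q-Q')v|\le\sqrt{\eta\operatorname{Var}_Qv}+V\eta.$$
*Then every $\nu\in\mathcal K(Q)$ satisfies*
$$\langle\nu,|(Q-Q')v|\rangle\le\sqrt{8V\langle\nu,\eta\rangle\langle\nu,f\rangle}+4V\langle\nu,\eta\rangle.$$

*Proof.* Call the left side $E$, and put $\bar\eta=\langle\nu,\eta\rangle$ and $\bar f=\langle\nu,f\rangle$. Stationarity, applied to $v^2$ and then to $v$, gives
$$\langle\nu,\operatorname{Var}_Qv\rangle=\langle\nu,v^2-(Qv)^2\rangle\le2V\langle\nu,(v-Qv)_+\rangle=2V\langle\nu,(Qv-v)_+\rangle\le2V(\bar f+E).$$
By Cauchy–Schwarz,
$$E\le\sqrt{2V\bar\eta(\bar f+E)}+V\bar\eta\le\sqrt{2V\bar\eta\bar f}+E/2+2V\bar\eta.$$
Rearranging proves the lemma. ∎

**Lemma 11 (Transfer).** *In the setting of Lemma 9, let $\{Q,Q'\}=\{P,\hat P\}$, $f_1\ge0$ and $0\le f_2\le W$. If $f_1\le_{Q'}f_2$, then $f_1\le_Q2f_2+w/1000$.*

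*Proof.* By (F2), some $v$ satisfies $f_1-f_2+Q'v-v\le0$. Then $Q'v-v\le f_2$. By (F3), we may take $0\le v\le V$ with $V=B/4\ge16DW$.

Fix a pair, and let $\mathsf h^2=\sum_{s'}(\sqrt{Q'}-\sqrt Q)^2$. By (6), $\mathsf h^2\le S\iota/N$. Apply the identity
$$Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$$
to $v$ minus its $Q$-mean. This gives $|(Q-Q')v|\le2\mathsf h\sqrt{\operatorname{Var}_Qv}+V\mathsf h^2$.

Lemma 10 therefore applies with $f=f_2$ and $\eta=4S\iota/N$. For $\nu\in\mathcal K(Q)$, it yields
$$\langle\nu,f_1-f_2\rangle\le\langle\nu,(Q-Q')v\rangle\le\langle\nu,f_2\rangle+6V\langle\nu,\eta\rangle.$$
By (8), the last term is at most $36S\iota\kappa\langle\nu,w\rangle\le\langle\nu,w\rangle/1000$. ∎

### C.4 Proof of Lemma 4

Assume that $\mathcal E$ holds and that $w$ is valid at accuracy $\epsilon$. We show that the next price is valid at accuracy $\epsilon/2$. Let $\mu\in\mathcal K(\hat P)$.

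**Reward error for $\ell\ge S$.** The counts of a stretch are the difference of the counts of two prefixes. Hence the alarm watches every $f$ with $\|f\|_G\le1$ at level $2\sqrt\kappa$. Lemma 3 gives
$$\|\mu\|_{G^{-1}}\le12\sqrt\kappa\,\langle\mu,w\rangle/B.$$
Each recorded block multiplies $\det G$ by at least $1+\kappa$. The total growth is at most $(1+mT^2)^m$, so there are at most $2m\iota/\kappa$ blocks. For a vertex $\mu$, Proposition 1 now gives
$$\frac{|\langle\mu,\hat r-r\rangle|}{\langle\mu,w\rangle}\le\frac{12\sqrt\kappa}B\Big(\sqrt{2LS\iota}+\bar d\sqrt{2m\iota/\kappa}+1\Big)=\mathcal O(C_0^{-1/2}).$$
Linearity extends this to all $\mu$. For large $C_0$, the true reward is therefore feasible in step 2, and $|\langle\mu,\tilde r-r\rangle|\le\langle\mu,w\rangle/2000$.

**Reward error for $\ell<S$.** By Proposition 2, the alarm watches $\pm(\tilde r-r)$ at level
$$2K+54\iota\sqrt{KL\kappa}=\mathcal O(BC_0^{-1/2}).$$
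Lemma 3 gives the same bound on $|\langle\mu,\tilde r-r\rangle|$.

**Transition error.** Apply Lemma 10 with $Q=\hat P$, $Q'=P$, $v=h^*$, $V=D$, $f=1$ and $\eta=\iota/N$. By (8), $D\langle\mu,\eta\rangle\le6\epsilon\langle\mu,w\rangle/C_0$. Since $\epsilon\le\min\{1,\langle\mu,w\rangle\}$, we obtain
$$|\langle\mu,(\hat P-P)h^*\rangle|\le\langle\mu,w\rangle/2000.$$

**The new price.** Put $\gamma=\hat g-g^*$. Stationarity of $\mu$ under $\hat P$ gives
$$\langle\mu,\hat\Delta-\Delta\rangle-\gamma=\langle\mu,r-\tilde r\rangle-\langle\mu,(\hat P-P)h^*\rangle.$$
The absolute value of the right side is at most $\langle\mu,w\rangle/1000$. Lemma 11, applied to the second inequality in (4), gives $w\le_{\hat P}21(\Delta+\epsilon)$. Hence
$$0.97\Delta+\gamma-0.03\epsilon\ \le_{\hat P}\ \hat\Delta\ \le_{\hat P}\ 1.03\Delta+\gamma+0.03\epsilon.$$

Evaluate the left inequality at a measure with $\langle\mu,\hat\Delta\rangle=0$. This shows $\gamma\le0.03\epsilon$. With $\gamma_-=\max\{-\gamma,0\}$, the right inequality then gives $\hat\Delta+\gamma_-\le_{\hat P}1.03\Delta+0.06\epsilon$. By Lemma 11 and (4),
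$$\hat\Delta+\gamma_-\le_P2.07\Delta+0.13\epsilon.$$
Evaluating this at an optimal measure of the true MDP gives $\gamma_-\le0.13\epsilon$. Therefore $0.97\Delta\le_{\hat P}\hat\Delta+0.16\epsilon$. Another use of Lemma 11 and (4) gives
$$0.96\Delta\le_P2\hat\Delta+0.33\epsilon.$$

The new price satisfies $3\hat\Delta+\epsilon/2\le w'\le3\hat\Delta+\epsilon$. The last two displays therefore imply $\Delta\le_Pw'\le_P10(\Delta+\epsilon/2)$. Finally, (F3) gives $\hat\Delta\le16D+1$, so $\epsilon/2\le w'\le W$. ∎

### C.5 Proof of Theorem 5

We may assume $T>\sigma m$, since the bound is otherwise trivial.

**From price to regret.** Suppose that a phase starts with a valid price. By (F2) and (F3), there is a function $v$, determined at the start of the phase, with range at most $2DW$ and
$$g^*-r\le w+v-Pv.$$
By optional stopping, the conditional expected regret of the phase is at most its conditional expected price plus $2DW$. Invalid prices occur only outside $\mathcal E$, so those phases contribute at most $1$ in total. Likewise, the expected price paid outside $\mathcal E$ in valid phases is at most $W$.

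**Number of rings.** Each firing of the count test multiplies $\prod_z(1+N(z))$ by at least $1+\kappa/2$. Each firing of the reward test multiplies $\det G$ by at least $1+\kappa$. For windows, this uses $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$. Each of the two logarithmic potentials increases by at most $m\iota^2$ in a phase. The tests therefore fire $\mathcal O(m\iota^2/\kappa)$ times per phase. The length condition adds at most $50T/L$ rings in the last phase.

**The last exploration does not stop on $\mathcal E$.** Draw a state from an optimal stationary measure $\nu^*$, travel there, and follow the policy of $\nu^*$. By (4), $\langle\nu^*,w\rangle\le10\epsilon$. The first $\lceil L/50\rceil$ steps thus have expected price at most $DW+B/5+10\le B/2$. This policy rings the alarm with probability at least $1/2$ under $P$, and hence above $1/16$ under $\hat P$.

**Total price.** Every episode begun while (6) holds rings with conditional probability at least $1/32$. The expected number of these episodes is therefore at most $32$ times one plus the bound on the number of rings. Each costs at most $B+W\le2B$. The expected price of a phase on $\mathcal E$ is thus
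$$\tilde{\mathcal O}(Bm/\kappa)=\tilde{\mathcal O}(BSm+\sigma m/\epsilon),$$
plus $\mathcal O(\epsilon T)$ in the last phase. There are $\mathcal O(\iota)$ phases. The accuracy halves each time, and its final value is within a factor of two of $\sqrt{\sigma m/T}$. Summing gives $\tilde{\mathcal O}(\sqrt{\sigma mT}+BSm)$. ∎

## D Analysis of the Polynomial-Time Algorithm

### D.1 Proof of Lemma 6

For $z=(s,a)$, put $b_z=e_s-Q(\cdot|z)+w(z)e_1\in\mathbb R^S$. Summing coordinates shows that
$$\mathcal C=\Big\{x\ge0:\sum_zx_zb_z=e_1\Big\}.$$

Let $M_\pi=I-Q_\pi+w_\pi e_1^\top$ be the matrix with rows $b_{s,\pi(s)}$. For $0<\beta<1$,
$$\det(I-\beta Q_\pi+w_\pi e_1^\top)=\det(I-\beta Q_\pi)\big(1+e_1^\top(I-\beta Q_\pi)^{-1}w_\pi\big)>0.$$
Letting $\beta\to1$ gives $\det M_\pi\ge0$. A policy that leads every state to state $1$ has a unique stationary law. A left null vector of its matrix must be a multiple of that law and orthogonal to $w_\pi$, so it is zero. Hence at least one determinant is positive.

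Let $M(x)$ have rows $\sum_ax_{s,a}b_{s,a}$. By multilinearity,
$$F(x):=\det M(x)=\sum_\pi\det M_\pi\prod_sx_{s,\pi(s)}.$$
The polynomial $\Psi(x)=F(x)^A\prod_zx_z$ is homogeneous of degree $2m$ and has nonnegative coefficients.

**Choosing the weights.** For each $z$, take a maximizer of $x_z$ over $\mathcal C$, and let $\bar x$ be the average of these $m$ points. Finite diameter implies $\bar x>0$. Also $\bar x\ge x/m$ for every $x\in\mathcal C$, so $\Psi(\bar x)\ge m^{-2m}\max_{\mathcal C}\Psi$.

Use linear programming to look for $x\in\mathcal C$ with $\langle x,\nabla\log\Psi(\bar x)\rangle>10m$. If one exists, replace $\bar x$ by $(\bar x+\frac x{2m})/(1+\frac1{2m})$. Because the coefficients are nonnegative, this multiplies $\Psi$ by at least $6/e>2$. The process therefore stops after at most $2m\log_2m$ updates.

Draw $\pi$ with probability $\det M_\pi\prod_s\bar x_{s,\pi(s)}/F(\bar x)$. This can be done one state at a time, since the conditional probabilities are ratios of determinants. Let $p_{s,a}=\Pr(\pi(s)=a)$. Then $\partial_z\log\Psi(\bar x)=(Ap_z+1)/\bar x_z$, so every $x\in\mathcal C$ satisfies
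$$\sum_z\frac{x_zp_z}{\bar x_z}\le10S,\qquad\sum_z\frac{x_z}{\bar x_z}\le10m.$$

**An exact decomposition.** Define $u_{s,a}=\mathbb E[\mathbf 1\{\pi(s)=a\}(x^\pi-\bar x)]$, and fix $f\in\mathbb R^{\mathcal Z}$. Since $M(\bar x)$ is invertible, there is $v$ such that $f'(z)=f(z)-\langle b_z,v\rangle$ satisfies
$$\sum_a\bar x_{s,a}f'(s,a)=0\qquad\text{for every }s.$$
For $x\in\mathcal C$ we have $\langle x,f'\rangle=\langle x,f\rangle-v_1$. Since $\langle\bar x,f'\rangle=0$, this equals $\langle x-\bar x,f\rangle$.

Let $c_s(\pi)$ be the determinant of $M_\pi$ with row $s$ replaced by $e_1$. It does not depend on $\pi(s)$. Because $\sum_zx_z^\pi b_z=e_1$, it equals $x^\pi_{s,\pi(s)}\det M_\pi$. Therefore
$$F(\bar x)\langle u_{s,a},f\rangle=\sum_{s'}\ \sum_{\pi:\pi(s)=a}c_{s'}(\pi)f'(s',\pi(s'))\prod_{s''}\bar x_{s'',\pi(s'')}.$$
For $s'\ne s$, the sum over $\pi(s')$ vanishes. The term $s'=s$ is $\bar x_{s,a}f'(s,a)$ times the determinant of $M(\bar x)$ with row $s$ replaced by $e_1$. That determinant is $F(\bar x)$, since the rows of $M(\bar x)$ sum to $e_1$.

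Thus $\langle u_z,f\rangle=\bar x_zf'(z)$. As $f$ was arbitrary, $\mathbb Ex^\pi-\bar x=\sum_au_{s,a}=0$, and
$$x=\bar x+\sum_z\frac{x_z}{\bar x_z}u_z\qquad\text{for all }x\in\mathcal C. \tag{9}$$

Take $y_0=\bar x$ and $y_z=u_z/\sqrt{p_z}$, with $y_z=0$ if $p_z=0$. By Cauchy–Schwarz, $\langle y_i,f\rangle^2\le f^\top\Sigma f$ for all $i$ and $f$. The coefficients of these vectors in (9) sum to
$$1+\sum_z\frac{x_z\sqrt{p_z}}{\bar x_z}\le1+\sqrt{10S\cdot10m}\le11S\sqrt A.\qquad∎$$

### D.2 Proof of Theorem 7

**Running time.** Before an episode ends, its price, its length and each rounded sum take $\mathcal O(L)$ values, and $L\le2T^{3/2}$. For each alarm, dynamic programming over these quantities and the state maximizes the ringing probability. By (F2), steps 2 and 3 are linear programs. Lemma 6 handles the sampling.

**Effect of rounding.** The count test still watches $1/N$ at level $\kappa$, and it fires only if the exact sum exceeds $\kappa/2$. Alarm $i$ watches $\pm f_i$ at level $3\sqrt\kappa$, and its reward test fires only if $\|n\|^2_{G^{-1}}>\kappa/4$. Hence Lemmas 9–11 and the counting arguments in Appendix C.5 continue to hold. Step 1a records at most $8m\iota/\kappa$ blocks.

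Step 1b has price $\tilde{\mathcal O}(Bm/\kappa)$. It remains to bound the reward error when this step is completed, in which case $J\le T$. We condition on the history before step 1b and assume (6) and validity of $w$.

**One run in the model.** First ignore aborts. The vector $Bx^\pi$ solves the flow equations for the prescribed initial law and stopping probabilities. Their solution is unique, so
$$\hat{\mathbb E}[n\mid\pi]=Bx^\pi.$$
The length of the stretch is dominated by a geometric variable with mean $L$, so its second moment is at most $2L^2$.

Except with probability $2e^{-\iota}$, the travel takes $\mathcal O(D\iota)$ steps and the stretch has price at most $B\iota+W$. The total price is then $\mathcal O(B\iota)$.

Next use the segments from the proof of Lemma 3. By Azuma's inequality, $\mathcal O(\iota)$ segments accumulate this much price, except with probability $e^{-\iota}$. A function watched at level $\lambda$ therefore has partial sums $\mathcal O(\lambda\iota)$. Apply this to $1/N$ from the start of the run, and to each $\pm f_i$ from the start of the stretch. For a suitable absolute constant $C_1$, the abort probability under $\hat P$ is at most $(2m+3)e^{-\iota}$.

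From now on, put $n=0$ on an aborted run. Cauchy–Schwarz and $G_0\succeq I/m$ give
$$\big\|\hat{\mathbb E}[n\mid\pi]-Bx^\pi\big\|^2_{G_0^{-1}}\le2mL^2(2m+3)e^{-\iota}\le\frac1{2J}.$$
Jensen's inequality, conditionally on $\pi$, then yields
$$\hat{\mathbb E}[nn^\top]\succeq\tfrac12B^2\Sigma-\tfrac1{2J}G_0.$$

**The runs in the true MDP.** Put $\Lambda=C_1m\kappa\iota^2$ and $\eta=C_1S\kappa\iota^2$. We always have $nn^\top\preceq\Lambda G_0$. By (7), the two laws of a run have KL divergence at most $\eta$. Their densities satisfy $\hat q\le2q+2(\sqrt{\hat q}-\sqrt q)^2$, so
$$\hat{\mathbb E}[nn^\top]\preceq2\mathbb E[nn^\top]+2\eta\Lambda G_0.$$
Our choice of $\kappa$ ensures $J\eta\Lambda\le1/4$. These bounds hold from every initial state. Consequently,
$$G_0+\sum_{j=1}^J\mathbb E[n_jn_j^\top\mid\text{past}]\succeq\Gamma:=\tfrac12G_0+\tfrac14JB^2\Sigma.$$

Apply (U3) to $\Gamma^{-1/2}(n_jn_j^\top+G_0/J)\Gamma^{-1/2}$. These matrices have norm at most $2\Lambda+2/J\le1/(8\iota)$. With probability at least $1-me^{-\iota}$,
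$$G\succeq JB^2\Sigma/8,\qquad\text{and hence}\qquad\|y_i\|^2_{G^{-1}}\le\frac8{JB^2}\quad\text{for all }i.$$

**Reward error.** Use Proposition 1 with $\mathcal X=\{y_0,\dots,y_m\}$. There are at most $9J\iota$ blocks, each of length $\mathcal O(L\iota)$. By Lemma 6, every $x\in\mathcal C$ satisfies
$$|\langle x,\hat r-r\rangle|=\mathcal O\Big(\frac{S\sqrt A}{B\sqrt J}\big(\iota\sqrt L+\bar d\sqrt{J\iota}\big)\Big)=\mathcal O\Big(\iota\sqrt{\frac{S\kappa}{B\epsilon}}+\frac{\bar dS\sqrt{A\iota}}B\Big)=\mathcal O(C_0^{-1/2}).$$
This is the bound required in Appendix C.4. Replace statement 3 of $\mathcal E$ by the two events just used. The good event still has probability at least $1-1/T$. The argument of Appendix C.5 now gives regret $\tilde{\mathcal O}(\sqrt{\sigma mT}+BSm^3)$. ∎

## E Proof of Theorem 8

By (U4), it suffices to prove a lower bound of order $\sqrt{kSAT}$.

**The instances.** Identify the states with the integers modulo $S$. There are $A'=\lfloor A/2\rfloor$ *play* actions, each leading to a uniformly random state. The other $A''=A-A'$ actions are *moves*. Move $i\in\{0,\dots,A''-1\}$ leads from $s$ to $A''s+i$. The diameter is at most $\lceil\log_{A''}S\rceil\le D$.

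Set $\epsilon=10^{-4}\sqrt{kSA/T}$, so that $\epsilon\le10^{-4}/k$. Independently for each state $s$, let $\zeta_s=\bot$ with probability $1/2$. Otherwise let $\zeta_s$ be a uniformly random play action. The rewards are
$$R_{t,0}=U_t+\tfrac14\mathbf 1\{a_t\text{ is a play action}\},\qquad R_{t,j}=\tfrac\epsilon k\mathbf 1\{a_t=\zeta_{s_t}\}\quad(1\le j\le k).$$
The variables $U_t$ are independent, with density $q(x)=4\sin^2(2\pi x)$ on $[0,1/2]$. Each total reward is at most $1$, and the left side of (1) is at most $\epsilon k\le1$.

Let $M$ count the moves, and let $Z$ count the steps with $a_t=\zeta_{s_t}$. Expectations below include the draw of $\zeta$. Comparison with the policy that always takes a best play action gives
$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac14\mathbb EM+\tfrac12\epsilon T-\epsilon\,\mathbb EZ. \tag{10}$$
If $\mathbb EM>T/k$, this is at least $\epsilon T$. We may therefore assume $\mathbb EM\le T/k$.

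**Few signals overlap.** Let $c_t(s,a)$ count the uses of $(s,a)$ in the $k$ steps before time $t$. For $u<v$, the conditional probability that $s_v=s_u$ is $1/S$ unless $a_{v-1}$ is a move. Each pair of times is counted for at most $k$ values of $t$. Expanding the squares gives
$$\mathbb E\sum_{t,s,a}c_t(s,a)^2\le kT+2k^2(T/S+\mathbb EM)\le5kT. \tag{11}$$

**Testing one action.** Fix a state $s$, a play action $a$, and the other coordinates of $\zeta$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observed history when $\zeta_s=\bot$ and $\zeta_s=a$, respectively. They differ by the predictable shift $\delta_t=\epsilon c_t(s,a)/k$ in $X_t$.

Since $\int((\sqrt q)')^2=4\pi^2$, we have
$$\int\sqrt{q(x)q(x-\delta)}\,dx\ge1-20\delta^2.$$
Put $b=1/16000$. Define $\mathbb P_1'$ by turning off the shift from the first time at which $\sum_t\delta_t^2$ would exceed $b$. By backward induction, the Hellinger affinity of $\mathbb P_0$ and $\mathbb P_1'$ is at least $1-20b$. Their total variation distance is therefore at most $\sqrt{40b}=1/20$.

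The laws $\mathbb P_1$ and $\mathbb P_1'$ agree on the event $\{\sum_t\delta_t^2\le b\}$. Markov's inequality gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac1{20}+\frac1b\,\mathbb E_0\sum_t\delta_t^2.$$
Conditioning on $\zeta_s=\bot$ at most doubles the expectation of a nonnegative variable. By (11), the average of this distance over $s$, $a$ and the other coordinates is at most
$$\frac1{20}+\frac{10\epsilon^2T}{bkSA'}\le\frac1{10}.$$

**Counting the good actions.** Let $n(s,a)$ be the final visit count, and put $\bar n(s,a)=\min\{n(s,a),2T/S\}$. With $a$ ranging over the play actions, the previous bound gives
$$\mathbb E\sum_{s:\zeta_s\ne\bot}\bar n(s,\zeta_s)\le\frac1{2A'}\sum_{s,a}\mathbb E[n(s,a)\mid\zeta_s=\bot]+\frac T{10}\le\frac T{A'}+\frac T{10}\le0.3T.$$

Apart from the initial state and arrivals by moves, the number of visits to $s$ is at most a $\mathrm{Binomial}(T,1/S)$ variable. Applying $(x-y)_+\le x^2/(4y)$ to its centered version, with $y=T/S$, bounds its expected excess over $2T/S$ by $1/4$. Hence
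$$\mathbb EZ\le0.3T+\mathbb EM+1+S/4\le0.4T+\mathbb EM.$$
Substituting into (10) gives
$$\mathbb E[\mathrm{Reg}(T)]\ge\epsilon T/10=10^{-5}\sqrt{kSAT}.$$
Some fixed $\zeta$ attains at least this average. ∎
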